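# Private Fixed Points: The Minimax Cost of a Self-Consistent Coupling Variable and of Clipped Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many federated methods broadcast a coupling variable, average the parties' bounded responses to it, and stop when the two agree. We determine the cost of releasing such a fixed point under party-level $(\varepsilon,\delta)$-differential privacy, for $\varepsilon\le1$ and $\delta\le\varepsilon/12$. Suppose each of $P$ parties holds an arbitrary $L$-Lipschitz self-map of the unit ball of $\mathbb R^m$. For $m\ge2$ and $L\ge2$, the minimax residual is $\Theta(\min\{1,\,m\log L/(\varepsilon P)\})$. The lower bound covers every mechanism, and the upper bound holds under pure privacy. The $\sqrt m$ scaling of Gaussian coupling noise is therefore unattainable in general, although it holds up to logarithms for nonexpansive responses. The same tight rate governs the stationary points of clipped gradient descent on $L$-smooth nonconvex losses, for $m\ge4$ and $L$ above an absolute constant. For a scalar coupling variable and $\delta>0$, the factor $\log L$ becom $\log\log L$, up to an additive logarithmic term. The lower bounds hide a long path in the responses and erase a few of its edges at each party. All bounds are worst-case and information-theoretic.

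**Index Terms**—Differential privacy, vertical federated learning, fixed points, gradient clipping, minimax lower bounds.

## I. INTRODUCTION

In vertical federated learning, large local models communicate through a small shared score. Faes and Amir Haeri [1] propose to clip the parties' contributions to this *coupling variable* and add Gaussian noise to their sum. They ask whether the privacy cost can then be governed by the shared variable alone, however rich the local data are.

Their analysis leaves three matters open. The upper bound pays for every round, and the lower bound does not. The bias caused by clipping enters as an additive error, so nothing is said about reaching a rest point of the clipped iteration itself. Finally, the stationarity bound contains a Jacobian norm that may grow with the ambient dimension.

These matters lead to one question: *what does it cost to find, privately, a coupling variable that agrees with the parties' average response to it?* Brouwer's theorem guarantees that such a value exists. A proposed value in $\mathbb R^m$ can be checked with one Gaussian release, whose error is of order $\sqrt m/(\varepsilon P)$. One might hope that a good algorithm could find it at a similar price, perhaps by keeping its iterates secret. We show that the price is $m\log L/(\varepsilon P)$, where $L$ is the Lipschitz constant of the responses.

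*a) Contributions.* Throughout, $\varepsilon\le1$ and $\delta\le\varepsilon/12$.

1. **A no-go theorem for all mechanisms** (Thm. 1). For $m\ge2$ and $L\ge1$, the worst-case residual is $\Omega(\min\{1,\ L-1,\ m\log(2L)/(\varepsilon P)\})$.
2. **The minimax rate** (Thm. 2, Cor. 2). For $L\ge2$, a purely private search attains this bound up to constants. For all $L\ge1$ and $\delta=P^{-2}$, we determine the rate up to logarithms. The cost becomes linear in $m$ once $L-1$ exceeds a constant multiple of the target accuracy.
3. **The cost of clipped descent** (Thm. 3). For $m\ge4$ and sufficiently large $L$, stationary points of averaged clipped gradients have the same rate. At fixed smoothness and small fixed accuracy they require order $m$ parties, against order $\sqrt m$ when the clip never binds.
4. **Dependence on the ambient dimension** (Thm. 4, Sec. VI). If $L$ may grow polynomially with the size $D$ of the local data, a two-dimensional coupling variable can cost $\log D$, and a scalar one $\log\log D$.

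## II. RELATED WORK

*a) Private fixed points and equilibria.* Noisy fixed-point iterations, including ADMM, are analyzed in [3], and monotone variational inequalities in [4]. Nonconvex stationary points are treated in [5]. Their utility guarantees rest on contraction, monotonicity or descent. Cummings et al. [7] dispense with these assumptions in aggregative games by privately searching a grid of aggregates, at a cost polynomial in the dimension. Other work designs particular private equilibrium-seeking dynamics [8].

The best earlier lower bound that we know for our problem is the $\sqrt m$ bound inherited from mean estimation [2]. Selection lower bounds [18] are linear in the logarithm of the number of candidates, but they do not transfer directly. The average response under any prior has a fixed point of its own, which a mechanism can output without reading the data.

*b) Clipping.* Clipping is the standard way to bound sensitivity [9]. It is known to bias descent [11] and to produce fields that are not gradients [10]. Theorem 3 quantifies the consequence for privacy.

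*c) Hidden paths.* Our fields adapt the path construction of Hirsch, Papadimitriou and Vavasis [12], which has Euclidean [13] and planar [14] versions. We also borrow the chain of triangles of Lin and Sternfeld [15]. The lower bounds in [12]–[14] concern queries or computation, and neither is limited here. Our obstruction is statistical. Feldman [16] used the fact that a small sample misses one of exponentially many directions to defeat empirical risk minimization. Here the missing edges defeat every estimator, and privacy enters through its generalization property [17].

**TABLE I.** Order of $\varepsilon P$ times the minimax residual, before it saturates.

| responses | cost | source |
|---|---|---|
| constant | $\sqrt m$, up to logarithms | [2] |
| nonexpansive | $\sqrt m$, up to logarithms | Prop. 1 |
| $L$-Lipschitz, $L\ge2$, $m\ge2$ | $m\log L$ | Cor. 2 |
| clipped $L$-smooth gradients, $L\ge L_0$, $m\ge4$ | $m\log L$ | Thm. 3 |
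| $L$-Lipschitz, $L\ge 2$, $m=1$ | $\log\log L$, up to an additive $\log(P/\delta)$ | Thm. 4 |

## III. SETUP

*a) Coupled responses.* Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^m$. The projection $\Pi$ onto $\mathbb B$ is clipping at radius one.

**Assumption 1.** *The data of party $p$ determine an $L$-Lipschitz response $\varphi_p:\mathbb B\to\mathbb B$, where $L\ge1$.*

One may think of $\varphi_p(t)$ as the clipped score that party $p$ returns after fitting its local model to the broadcast $t$. Put $F=\frac1P\sum_p\varphi_p$. The *residual* of $t$ is $\|t-F(t)\|$.

**Definition 1** (Differential privacy). *A mechanism $M$ is $(\varepsilon,\delta)$-private if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for every event $S$, whenever $X'$ arises from $X$ by replacing one party.*

We study
$$\alpha^*=\inf_M\ \sup_{\varphi_1,\dots,\varphi_P}\mathbb E\|\hat t-F(\hat t)\|,$$
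where $M$ ranges over $(\varepsilon,\delta)$-private mechanisms with output $\hat t\in\mathbb B$. The mechanism sees every $\varphi_p$ in full and releases only $\hat t$. A lower bound therefore applies to all protocols, with any number of rounds and any cryptography.

*b) Preliminaries.* We assume $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/12$. The letters $c,C$ denote positive absolute constants. We use three standard facts.

- *Group privacy.* For changes of $k\le1/\varepsilon$ parties, an $(\varepsilon,\delta)$-private mechanism is $(1,1/4)$-private, because $ke^{k\varepsilon}\delta\le e/12$.
- *Exponential mechanism* [19]. Given $K$ losses of sensitivity $\Delta$, one can select $\varepsilon$-privately with expected excess loss at most $2\Delta(1+\log K)/\varepsilon$.
- *Norm noise* [20]. For a vector of Euclidean sensitivity $\Delta$, adding noise with density proportional to $e^{-\varepsilon\|\xi\|/\Delta}$ is $\varepsilon$-private, and $\mathbb E\|\xi\|=m\Delta/\varepsilon$.

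## IV. THE ERASED-PATH NO-GO

**Theorem 1** (Lower bound). *For $m\ge2$ and $L\ge1$,*
$$\alpha^*\ \ge\ c\,\min\Big\{1,\ L-1,\ \frac{m\log(2L)}{\varepsilon P}\Big\}.$$

We first reduce the theorem to a statement about estimation without privacy.

**Definition 2** (Blind family). *A family consists of a random hidden parameter $\tau$, a field $v_\tau:\mathbb B\to\mathbb B$, and records that are i.i.d. given $\tau$. Each record $E$ determines a field $f_E:\mathbb B\to\mathbb B$ without reference to $\tau$. The record* dissents *at $t$ if $\langle f_E(t),v_\tau(t)\rangle<0.9$. The family is* $n$-blind *if, for every randomized estimator $\hat t(E_1,\dots,E_n)$, a fresh record dissents at $\hat t$ with probability at most $1/20$.*

**Lemma 1** (Privacy forces agreement). *Take an $n$-blind family and $1\le Q\le\min\{P,n\lfloor1/\varepsilon\rfloor\}$. Give each of $Q$ parties one of $E_1,\dots,E_n$, using each record at most $\lfloor1/\varepsilon\rfloor$ times, and fix the other parties. Let $\bar f$ be the average of the $Q$ fields. Then every $(\varepsilon,\delta)$-private output satisfies*
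$$\mathbb E\langle\bar f(\hat t),v_\tau(\hat t)\rangle\ge1/7 .$$

*Proof.* By group privacy, $\hat t$ is $(1,1/4)$-private in the records. Fix $j$ and replace $E_j$ in the input by a fresh record. Then $E_j$ is itself fresh for the new output, so it dissents there with probability at most $1/20$. Apply privacy conditionally on $\tau$ and all the records. It follows that $E_j$ dissents at the original output with probability at most $e/20+1/4<0.39$. Its expected inner product is therefore at least $0.9\cdot0.61-0.39>1/7$. Average over the $Q$ parties. ∎

Call a field $f$ *inward* if $\langle f(t),t\rangle\le0$ whenever $\|t\|\ge1/2$.

**Lemma 2** (From fields to responses). *For every $m\ge1$, $\alpha^*\ge c\min\{1,1/(\varepsilon P)\}$. If there is an $n$-blind family, $n\ge1$, whose fields $f_E$ are inward and $CL$-Lipschitz, then*
$$\alpha^*\ge c\min\{1,\ L-1,\ n/(\varepsilon P)\}.$$

*Proof.* Let $k=\min\{P,\lfloor1/\varepsilon\rfloor\}$. Give $k$ parties the constant response $e_1$, or give them all $-e_1$, and let the others respond $0$. By group privacy, in one of the two cases the first coordinate of $\hat t$ has the wrong sign with probability at least $(3/4)/(1+e)$. The residual is then at least $k/P$. This proves the first claim.

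The first claim implies the second if $P\min\{1,L-1\}<2$. Otherwise set
$$Q=\min\big\{n\lfloor1/\varepsilon\rfloor,\ \lfloor P\min\{1,L-1\}/2\rfloor\big\},\qquad q=Q/P .$$
Let $\beta=\min\{1/2,1/(1+C)\}$ and $\zeta=(1-q\beta)/(1-q)$. Then $1\le\zeta\le1+2q\le\min\{2,L\}$.

Distribute the records as in Lemma 1. A party holding $E$ responds $\beta(t+f_E(t))$, and the remaining parties respond $\Pi(\zeta t)$. Both responses satisfy Assumption 1, and
$$F(t)-t=q\beta\bar f(t)-(1-q)\big(\zeta t-\Pi(\zeta t)\big).\tag{1}$$
The last term, with its sign, is a nonnegative multiple of $-t$ and vanishes unless $\|t\|>1/2$. Since $\bar f$ is inward, the two terms have nonnegative inner product. Hence $\|F(t)-t\|\ge q\beta\|\bar f(t)\|$, and Lemma 1 gives $\alpha^*\ge q\beta/7$. ∎

We now build a blind family. An *ordering* is a permutation $\tau=(\tau_1,\dots,\tau_N)$ of $[N]$ with $\tau_1=1$, regarded as a directed path. The *view* of the vertex $\tau_i$ is the tuple $(\tau_{i-4},\dots,\tau_{i+4})$, with blanks for positions outside $[N]$.

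**Lemma 3** (Path fields). *Let $m\ge2$ and $L\ge1$. There are $N\ge10^8(2L)^{m/32}$, functions $a_u:\mathbb B\to[0,1]$ for $u\in[N]$ that do not depend on $\tau$, and fields $v_\tau:\mathbb B\to\mathbb B$, such that:*

1. *All $a_u$ and $v_\tau$ are $CL$-Lipschitz, and $v_\tau$ is inward.*
2. *At each $t$, at most four of the $a_u(t)$ are nonzero.*
3. *$v_\tau(t)$ is determined by $t$ and the views of the vertices with $a_u(t)=1$.*
4. *$\|v_\tau(t)\|=1$ unless $a_u(t)=1$ for one of the last four vertices of $\tau$.*

The proof is in the Appendix. The field can vanish only near the end of the path, and each of its values depends on a bounded part of the path.

Draw $\tau$ uniformly. A record $E$ is the edge set of $\tau$ after each edge is deleted independently with probability $\eta=10^{-4}$. Call a vertex *intact* if, within $E$, one can walk four steps forward from it, and can walk backward either four steps or until vertex $1$. Call it *damaged* otherwise. Define
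$$\chi_E(t)=1-\max_{u\text{ damaged}}a_u(t),\qquad f_E=\chi_E\,v_\tau .\tag{2}$$
If $\chi_E(t)>0$, every vertex with $a_u(t)=1$ is intact, so its view can be read from $E$. By property 3, $f_E$ depends on $E$ alone. It is inward and $CL$-Lipschitz.

**Lemma 4** (The end of the path is hidden). *Let $N\ge\eta^{-(n+1)}$. For any estimator $\hat t(E_1,\dots,E_n)$ and a fresh record $E'$, with probability at least $0.99$ both $\chi_{E'}(\hat t)=1$ and $\|v_\tau(\hat t)\|=1$.*

*Proof.* The union $E_1\cup\dots\cup E_n$ splits $[N]$ into $M+1$ directed paths, which we call pieces, where $M\sim\mathrm{Bin}(N-1,\eta^n)$. The orderings consistent with the records are exactly the $M!$ concatenations that begin with the piece containing $1$. Each has likelihood
$$\prod_{j}(1-\eta)^{|E_j|}\eta^{N-1-|E_j|},$$
so the posterior is uniform over them.

A vertex can be among the last four only if its piece is among the last four. This has posterior probability at most $\min\{1,4/M\}$. Let $\mathcal N$ be the event that $a_u(\hat t)>0$ for one of the last four vertices. By property 2,
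$$\Pr[\mathcal N]\le\mathbb E\min\{1,16/M\}\le\mathbb E\frac{32}{M+1}\le\frac{32}{N\eta^n}\le32\eta .$$
Outside $\mathcal N$, property 4 gives $\|v_\tau(\hat t)\|=1$. Moreover, each of the at most four vertices with $a_u(\hat t)>0$ is then damaged in $E'$ with probability at most $8\eta$. The total failure probability is at most $64\eta<0.01$. ∎

*Proof of Theorem 1.* Let $n=\lfloor\log_{1/\eta}N\rfloor-1$, so that $n\ge\max\{1,\,c\,m\log(2L)\}$. On the event of Lemma 4, the fresh record does not dissent. The family (2) is therefore $n$-blind, and Lemma 2 applies. ∎

The construction also gives a lower bound that does not involve privacy.

**Corollary 1** (Sample complexity). *Let $m\ge2$ and $L\ge2$. For any estimator using at most $c\,m\log L$ i.i.d. responses, there is a distribution over responses satisfying Assumption 1 for which the expected residual, measured against the mean response, is at least $c$.*

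*Proof.* Given $\tau$, mix the two kinds of response in Lemma 2 with $q=1/2$. Then (1) holds with $\bar f=\mathbb E[f_E\mid\tau]$. A sample of size $n$ can be simulated from $n$ records, so blindness gives $\mathbb E\|\bar f(\hat t)\|\ge0.8$. Fix a value of $\tau$ that attains this average. ∎

## V. PRIVATE FIXED-POINT SEARCH

One exponential mechanism over a fine net loses a factor logarithmic in the accuracy. We avoid this loss by localizing. Once $F$ has been released at the center of a small ball, its remaining variation over that ball has small sensitivity.

For later use, allow any nonnegative loss $\rho(t,y)$ that is 2-Lipschitz in $t$ and 1-Lipschitz in $y$, with $\min_{t\in\mathbb B}\rho(t,F(t))=0$. By Brouwer's theorem, $\rho(t,y)=\|t-y\|$ qualifies.

> **Algorithm 1: Private fixed-point search**
>
> Set $K_0=\mathbb B$, $F_0=F$ and $J=\lceil\log_2 2P\rceil$. For $j=1,\dots,J$:
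>
> 1. Set $r_j=2^{-j}/L$, $\ \Delta_j=2^{2-j}/P$ and $\varepsilon_j=\frac\varepsilon6(3/4)^j$.
> 2. Take a maximal $r_j$-separated subset of $K_{j-1}$. For each of its points $z$, let $K(z)=K_{j-1}\cap(z+r_j\mathbb B)$.
> 3. Select $z_j$ by the exponential mechanism with parameters $\varepsilon_j,\Delta_j$ and loss $\min_{t\in K(z)}\rho(t,F_{j-1}(t))$. Set $K_j=K(z_j)$.
> 4. Release $y_j=F_{j-1}(z_j)+\xi_j$, using norm noise with parameters $\varepsilon_j,\Delta_j$.
> 5. Set $F_j(t)=F(t)-F(z_j)+y_j$.
>
> Output $\hat t=z_J$.

**Theorem 2** (Upper bound). *Under Assumption 1, Algorithm 1 is $(\varepsilon,0)$-private and*
$$\mathbb E\,\rho(\hat t,F(\hat t))\le \frac{C\,m\log(2L)}{\varepsilon P}.$$

*Proof.* Fix the earlier releases and let $t\in K_{j-1}$. Replacing a party changes $F_{j-1}(t)$ by at most $2/P$ if $j=1$, and by at most $2Lr_{j-1}/P$ otherwise. Both quantities equal $\Delta_j$. Steps 3 and 4 are thus $\varepsilon_j$-private, and $\sum_j2\varepsilon_j\le\varepsilon$.

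Let $\mu_j=\min_{t\in K_j}\rho(t,F_j(t))$, so $\mu_0=0$. The sets $K(z)$ cover $K_{j-1}$, and by volume there are at most $(1+4L)^m$ of them. Also $F_j=F_{j-1}+\xi_j$. Therefore
$$\mathbb E\mu_j\le\mathbb E\mu_{j-1}+Cm\log(2L)\,\Delta_j/\varepsilon_j .$$
Finally, $\rho(\hat t,F(\hat t))\le\mu_J+\sum_j\|\xi_j\|+(2+L)r_J$. The last term is $O(1/P)$, and $\Delta_j/\varepsilon_j=24(2/3)^j/(\varepsilon P)$ is summable. ∎

Gaussian noise does better when the responses barely expand. The next proof is an application of recursive regularization [6], which was used for private convex stationarity in [5].

**Proposition 1** (Nearly nonexpansive responses). *For $\delta>0$,*
$$\alpha^*\le L-1+\frac{C\sqrt{m\log(1/\delta)}\,\log^{3/2}(2P)}{\varepsilon P}.$$

*Proof.* Dividing the responses by $L$ changes every residual by at most $L-1$, so assume $L=1$. The operator $A(t)=t-F(\Pi t)$ is monotone and 2-Lipschitz on $\mathbb R^m$.

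Put $J=\lceil\log_2 2P\rceil$, $\lambda_j=2^{j-J}$ and $z_0=0$. For $j=0,\dots,J$, let $t_j$ be the unique zero of
$$A_j(t)=A(t)+\sum_{i\le j}\lambda_i(t-z_i),$$
and release $z_{j+1}=t_j+g_j$ with $g_j\sim\mathcal N(0,\sigma^2\lambda_j^{-2}I)$. By strong monotonicity, $t_j$ has sensitivity at most $2/(P\lambda_j)$. Gaussian composition [21] shows that $\sigma=C\sqrt{J\log(1/\delta)}/(\varepsilon P)$ suffices for privacy.

Since $A_{j+1}(t_j)=-\lambda_{j+1}g_j$, we have $\|t_{j+1}-t_j\|\le\|g_j\|$. Summing a geometric series gives $\lambda_i\mathbb E\|t_J-z_i\|\le6\sigma\sqrt m$ for $1\le i\le J$. Since $\|t_0\|\le1$, also $\lambda_0\mathbb E\|t_J\|\le\lambda_0+2\sigma\sqrt m$. Using $A_J(t_J)=0$, we obtain
$$\mathbb E\|A(z_{J+1})\|\le\lambda_0+(6J+4)\sigma\sqrt m .$$
Output $\Pi z_{J+1}$, whose residual is at most $\|A(z_{J+1})\|$. ∎

**Corollary 2** (Minimax rate). *Let $m\ge2$.*

*(a) If $L\ge2$, then $\alpha^*=\Theta\big(\min\{1,\ m\log L/(\varepsilon P)\}\big)$.*

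*(b) If $L\ge1$, $\delta=P^{-2}$ and $P\ge C$, then up to a factor $O(\log^2P)$,*
$$\alpha^*\asymp\min\Big\{1,\ \frac{\sqrt m}{\varepsilon P}+\min\Big\{L-1,\ \frac{m\log(2L)}{\varepsilon P}\Big\}\Big\}.$$

*Proof.* The output $0$ has residual at most one, so Theorems 1 and 2 give (a). For (b), we also use Proposition 1 and the following bound [2, Lemma 5.1]. When $\delta=o(1/P)$, privately estimating the mean of $P$ vectors in $\mathbb B$ incurs worst-case error $\Omega(\min\{1,\sqrt m/(\varepsilon P)\})$ with probability at least $1/3$. Mean estimation is the case of constant responses. ∎

Part (b) locates the transition. For a target residual $\alpha$, about $\sqrt m/(\varepsilon\alpha)$ parties suffice if $L\le1+\alpha/2$. If $L\ge1+C\alpha$ and $\alpha\le c$, at least $cm/(\varepsilon\alpha)$ are needed.

## VI. INSTANTIATION AND DISCUSSION

*a) Clipped descent.* General responses may seem far removed from optimization, but clipping produces equally hard instances. Suppose party $p$ holds a loss $\ell_p$ whose gradient is $L$-Lipschitz on $\mathbb B$. Clipped descent moves along
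$$d(t)=\frac1P\sum_p\Pi(-\nabla\ell_p(t)).$$
Its stationarity measure is the norm of the projected step, $\|t-\Pi(t+d(t))\|$.

**Theorem 3** (Clipped descent). *There is an absolute constant $L_0$ such that, for $m\ge4$ and $L\ge L_0$, the minimax expected stationarity measure over $(\varepsilon,\delta)$-private mechanisms is*
$$\Theta\big(\min\{1,\ m\log L/(\varepsilon P)\}\big).$$

*Proof.* For the upper bound, apply Theorem 2 to the maps $\Pi(-\nabla\ell_p)$ with $\rho(t,y)=\|t-\Pi(t+y)\|$. The minimum is zero by Brouwer's theorem.

For the lower bound, we realize the path field by sawtooth losses, whose rare steep stretches are suppressed by the clip. Apply Lemma 3 with parameter $\sqrt L$. Its proof gives, with $\lambda=CL^{1/4}$ and $\kappa=640\lambda$,
$$v_\tau(t)=\Pi\big(\kappa(T(t)-t)\big),\qquad T(t)=\tfrac14\sum_uy_u(t)w_u .$$
The $w_u$ are fixed unit vectors. The $y_u$ are nonnegative, sum to at most one, and at most two are nonzero at any point. They obey property 3. Both $y_u$ and $a_u$ are $C\lambda$-Lipschitz on all of $\mathbb R^m$.

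Put $g_0=\chi_E$ and $h_0=-\|t\|^2/2$. For $u\in[N]$, put $g_u=\chi_Ey_u$ and $h_u=\langle w_u,t\rangle/4$. The $g_k$ depend only on $E$, at most three are nonzero at any point, and
$$\sum_kg_k\nabla h_k=\chi_E\,(T-t).$$

*Smoothing.* Lasry–Lions regularization [23] approximates a bounded $\Lambda$-Lipschitz function on $\mathbb R^m$ uniformly within $\nu$ by a $\Lambda$-Lipschitz function whose gradient is $C\Lambda^2/\nu$-Lipschitz. Apply it to $g_k$. Then compose with the function that vanishes on $(-\infty,\nu]$ and has derivative $\min\{1,x/\nu-1\}$ for $x\ge\nu$. The result $\tilde g_k$ is within $3\nu$ of $g_k$ and is $C\lambda$-Lipschitz, with $C\lambda^2/\nu$-Lipschitz gradient. Both $\tilde g_k$ and its gradient vanish wherever $g_k$ does.

*The losses.* Fix a smooth 1-periodic function $S$ with $S'=1$ outside a set of measure $10^{-3}$ per period. Append to each record an independent uniform phase $U\in[0,1]$, and define
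$$\ell_{E,U}(t)=-\frac\kappa\omega\sum_k\tilde g_k(t)\,S(\omega h_k(t)+U),\qquad \nu=c/\lambda,\quad\omega=C\lambda^2 .$$
Writing $S$ and $S'$ for their values at $\omega h_k+U$,
$$-\nabla\ell_{E,U}=\kappa\sum_k\tilde g_kS'\,\nabla h_k+\frac\kappa\omega\sum_kS\,\nabla\tilde g_k .\tag{3}$$
Each summand is $C\lambda^3$-Lipschitz on $\mathbb B$, and at most six indices matter when two points are compared. So the loss is $L$-smooth once $L\ge L_0$.

*Blindness.* At a given $t$, with probability at least $0.997$ over $U$, all active terms have $S'=1$. Then (3) is within $C\kappa(\nu+\lambda/\omega)$ of $\kappa\chi_E(T-t)$. We choose the constants in $\nu$ and $\omega$ to make this at most $0.1$.

If also $\chi_E(t)=1$ and $\|v_\tau(t)\|=1$, the field $f_{E,U}=\Pi(-\nabla\ell_{E,U})$ is within $0.1$ of the unit vector $v_\tau(t)$, and the record does not dissent. The phases carry no information about $\tau$. By Lemma 4, the family is $n$-blind with $n\ge c\,m\log L$.

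Give these losses to $Q=\min\{P,n\lfloor1/\varepsilon\rfloor\}$ parties and the zero loss to the rest. Lemma 1 yields $\mathbb E\langle d(\hat t),v_\tau(\hat t)\rangle\ge Q/(7P)$.

*The projection.* Let $z=\Pi(t+d(t))$ and $r=\|z-t\|$. It remains to show that $\langle d(t),v_\tau(t)\rangle\le4r$. This is immediate if $r\ge1/4$. Otherwise write $d(t)=z-t+sz$, where $s\ge0$ and $s>0$ only if $\|z\|=1$. In the latter case,
$$\langle z,T(t)-t\rangle\le\tfrac14-1+r<0 .$$
Since $v_\tau(t)$ is a nonnegative multiple of $T(t)-t$, we get $\langle d(t),v_\tau(t)\rangle\le r$. ∎

If every gradient has norm at most one, the clip is idle. The inexact descent argument of [1, Thm. 2] then reaches any fixed accuracy in a number of rounds independent of $m$. For fixed $L$, this needs $O(\sqrt{m\log(1/\delta)}/\varepsilon)$ parties. Theorem 3 shows that no algorithm extends this guarantee to the rest points of the clipped dynamics.

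*b) A scalar coupling variable.* On a line, bisection reduces the dependence on $L$ exponentially. The dependence that remains is necessary.

**Theorem 4** (Scalar coupling). *For $m=1$, $L\ge2$ and $\delta>0$,*
$$c\min\Big\{1,\frac{\log\log(8L)}{\varepsilon P}\Big\}\le\alpha^*\le C\,\frac{\log\log(8L)+\log(P/\delta)}{\varepsilon P}.$$

*Proof. Upper bound.* The BetweenThresholds algorithm [22] is $(\varepsilon,\delta)$-private and processes $k$ adaptive queries of sensitivity $\Delta$. On each query it announces a sign or halts. With probability $1-\beta$, every announced sign is correct, and it halts only on a query of magnitude at most $C\Delta\log(k/(\varepsilon\delta\beta))/\varepsilon$.

Use it to bisect $F(t)-t$, which is nonnegative at $-1$ and nonpositive at $1$. Take $\Delta=2/P$, $\beta=1/(2P)$ and $k=\lceil\log_2(4LP)\rceil$, and output the last point queried. If all signs are correct and the algorithm never halts, that point has residual at most $1/P$.

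*Lower bound.* Build a binary tree of depth $h=\lfloor\log_3(L/2)\rfloor$ on $[-1/2,1/2]$, in which the children of an interval are its outer thirds. The hidden parameter marks one uniformly random child of every internal node. The marks lead from the root to a leaf $I^*$. A record shows, at every internal node, the marked child, and independently with probability $\eta$ the other child too.

Define the record's field recursively so that on each node it runs from $+1$ to $-1$. On a leaf it is linear. At an internal node, a shown child uses its own field. An unshown left child gets the constant $+1$, an unshown right child gets $-1$, and the middle third interpolates linearly. Outside the root, extend by constants. The result is inward and $2\cdot3^h$-Lipschitz.

Let $v(t)$ be $+1$ to the left of $I^*$, $-1$ to its right, and $0$ on it. The field always equals $v$ outside the root. For any other $t\notin I^*$, consider the last node on the marked path that contains $t$. Unless both children are shown there, the field equals $v(t)$. So a record dissents at $t\notin I^*$ with probability at most $\eta$.

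Call a node ambiguous if all $n$ records show both of its children. The posterior probability of $I^*$ is $2^{-Z}$, where $Z\sim\mathrm{Bin}(h,\eta^n)$ counts the ambiguous nodes on the marked path. Hence
$$\Pr[\hat t\in I^*]\le2^{-6}+\Pr[Z\le5].$$
If $h\ge\eta^{-(n+1)}$, Chebyshev's inequality makes this less than $0.02$, and the family is $n$-blind. For large $L$, we may take $n\ge c\log\log L$ and apply Lemma 2. For bounded $L$, its first claim suffices. ∎

Every continuous scalar field is a gradient, so this lower bound also applies to unclipped descent on Lipschitz losses.

*c) The ambient dimension.* By Theorem 2, the size of the local data is irrelevant once $m$ and $L$ are fixed. It can still act through $L$.

In the planar instance of Theorem 1, a party holds a binary matrix with $D=N^2$ entries, a public rule turns it into a response, and $L=\Theta(\sqrt D)$. A small constant residual then needs $\Omega(\varepsilon^{-1}\log D)$ parties, although only two numbers are released. In Theorem 4, a party holds $D=\Theta(2^h)$ symbols, and $\Omega(\varepsilon^{-1}\log\log D)$ parties are needed.

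*d) Scope.* The lower bounds range over all responses or losses in the stated classes. They do not show that a particular block-term regression is hard. They are also consistent with [1, Thm. 2], which assumes a common objective and allows an additive clipping bias. Theorem 3 concerns stationarity of the clipped dynamics, which differs from stationarity of the average loss. The constants are not optimized, and Algorithm 1 uses nets of exponential size.

## VII. EXTENSIONS

*a) Unclipped descent.* A Lipschitz potential on the ball cannot descend at a constant slope along an exponentially long path. Our construction therefore does not determine the optimal private stationarity rate for smooth Lipschitz losses in high dimension [5].

*b) Short descriptions.* For bounded $L$, our records have size exponential in $m$. We do not know whether the linear lower bound persists for local data of polynomial size.

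## VIII. CONCLUSION

For $m\ge2$ and $L\ge2$, a private fixed point of averaged $L$-Lipschitz responses has minimax residual $\Theta(\min\{1,m\log L/(\varepsilon P)\})$. Neither hiding the iterates nor allowing $\delta\le\varepsilon/12$ improves this rate. For $m\ge4$ and $L\ge L_0$, clipped gradient descent has the same cost. A guarantee that scales as $\sqrt m$ must therefore use structure beyond the size of the coupling variable, such as nonexpansiveness or unclipped descent on a common objective.

## APPENDIX

We prove Lemma 3. Parts (a)–(c) treat $m\ge4$ by building a map on sparse vectors of $\mathbb R^N$ and compressing it. Part (d) treats $m=2,3$. We use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

*a) A map on the cone over the path.* Let $\gamma:\mathbb R\to\mathbb R^N$ interpolate $\gamma(i)=e_{\tau_i}$ linearly on $[1,N]$, and be constant on each side of that interval. Then $\|\gamma(s)\|_1=1$. Let
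$$\mathcal C=\{r\gamma(s):r\ge0,\ 1\le s\le N\},\qquad b(s)=\min\{1,(s-3)_+\}.$$
Define $G:\mathcal C\to\mathcal C$ by
$$G(r\gamma(s))=\begin{cases}\gamma(1),& r\le1/5,\\ \big(1-(5r-1)b(s)\big)\gamma(1),&1/5\le r\le2/5,\\ \big(1-(3-5r)b(s)\big)\gamma(s-3),&2/5\le r\le3/5,\\ \gamma(s+30r-21),&3/5\le r\le4/5,\\ \gamma(s+3),& r\ge4/5 .\end{cases}$$
The cases agree at their endpoints. At $r=2/5$ this holds because either $b(s)=1$ or $\gamma(s-3)=\gamma(1)$.

The map $G$ is bounded, is $C$-Lipschitz in $(r,s)$, and does not depend on $s$ when $r\le1/5$. For $x=r\gamma(s)$ and $x'=r'\gamma(s')$, we have $|r-r'|\le\|x-x'\|_1$. If $r,r'\ge1/5$, we also have
$$\min\{1,|s-s'|\}\le\|\gamma(s)-\gamma(s')\|_1\le10\|x-x'\|_1 .$$
All differences here have at most four nonzero entries. Hence $G$ is $C$-Lipschitz in $\ell_\infty$.

We claim that, for $x=r\gamma(s)$,
$$\|G(x)-x\|_\infty\ge1/20\quad\text{unless } r>4/5\text{ and } s>N-3.\tag{4}$$
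It suffices to show that the $\ell_1$ distance is at least $1/5$. There are three cases.

- If $1/5\le r\le3/5$ and $s>3$, then $G(x)$ is supported on positions before $\lfloor s\rfloor$. The supports are disjoint.
- In every other case with $r\le4/5$, we have $\|G(x)\|_1=1$ and $\|x\|_1\le4/5$.
- If $r>4/5$ and $s\le N-3$, then $G(x)$ is supported on positions after $\lceil s\rceil$. The supports are again disjoint.

*b) Compression.* Let $\lambda=C\sqrt L$ and $N=\lfloor(\lambda/2)^{(m-3)/4}\rfloor$. Since $(m-3)/4\ge m/16$, a sufficiently large $C$ gives $N\ge10^8(2L)^{m/32}$.

The squared distance from a random unit vector to a fixed three-dimensional subspace has law $\mathrm{Beta}(k,3/2)$, where $k=(m-3)/2$. The beta function satisfies $B(k,3/2)\ge B(k,2)=1/(k(k+1))$. So the distance is below $1/\lambda$ with probability at most
$$(k+1)\lambda^{-2k}\le(2/\lambda)^{m-3}.$$
A union bound over fewer than $N^4$ events gives unit vectors $w_1,\dots,w_N$, each at distance at least $1/\lambda$ from the span of any three others.

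Let $\Sigma$ be the set of vectors in $[0,1]^N$ with at most two nonzero entries, and let $Wz=\frac14\sum_uz_uw_u$. Then
$$\|z-z'\|_\infty\le4\lambda\|Wz-Wz'\|\qquad(z,z'\in\Sigma).$$
Extend the inverse of $W|_\Sigma$ to $\mathbb R^m$ coordinate by coordinate, and truncate the entries to $[0,1]$. Then subtract the third largest entry from every entry and take positive parts. This gives a map $\mathcal D:\mathbb R^m\to\Sigma$ that is $8\lambda$-Lipschitz into $\ell_\infty$ and satisfies $\mathcal D(Wz)=z$ on $\Sigma$. It does not depend on $\tau$.

*c) The field.* Let $\theta=1/40$. For $z\in\Sigma$, put
$$R(z)=(z-\vartheta(z)\mathbf 1)_+,\qquad\vartheta(z)=\max\Big\{\theta,\ \max_{u,u'}\min\{z_u,z_{u'}\}\Big\},$$
where the inner maximum is over distinct vertices that are not consecutive in $\tau$. Then $R$ maps $\Sigma$ into $\mathcal C$ and is 2-Lipschitz in $\ell_\infty$. It moves points of $\mathcal C\cap\Sigma$ by at most $\theta$. Define
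$$y=G\circ R\circ\mathcal D,\qquad T=Wy,\qquad v_\tau(t)=\Pi\big(640\lambda(T(t)-t)\big),$$
and $a_u(t)=\min\{1,\mathcal D(t)_u/\theta\}$.

The functions $y_u$, $T$ and $a_u$ are $C\lambda$-Lipschitz, so $v_\tau$ is $CL$-Lipschitz. Since $\|T\|\le1/4$, the field is inward. This is property 1. Property 2 holds because $\mathcal D(t)\in\Sigma$.

For property 3, note that $R(\mathcal D(t))$ depends on $\tau$ only through adjacency between vertices with $\mathcal D(t)_u>\theta$, and is supported on such vertices. To evaluate $G$ there, one needs $e_1$, the vertices within four steps of the support, and $b(s)$. The views supply all of these, since $b(s)=1$ unless a blank reveals the position. Thus both $y$ and $v_\tau$ have property 3.

For property 4, let $x=R(\mathcal D(t))$ and $y=G(x)$. Since $y\in\mathcal C\cap\Sigma$, we have $\mathcal D(T(t))=y$. Therefore
$$\|x-y\|_\infty\le\|R(\mathcal D(t))-R(y)\|_\infty+\theta\le16\lambda\|t-T(t)\|+\tfrac1{40}.$$
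By (4), either $640\lambda\|t-T(t)\|\ge1$, or $x$ is nonzero and supported on the last four vertices. In the first case $\|v_\tau(t)\|=1$. In the second, one of those vertices has $a_u(t)=1$.

*d) Dimensions two and three.* Take $N=\lceil2\cdot10^8L\rceil$ and identify the plane with $\mathbb C$. Place vertex $u$ at $(u,u)$, and write $z_1=(1,1)$. Route an edge $u\to u'$ along row $u$ to $(u',u)$, and then along column $u'$ to $(u',u')$. Each row and each column carries at most one route, so every unit lattice segment carries a current in $\{0,\pm1\}$.

Tile the plane by unit cells centered at the lattice points. Suppose a current $j$ leaves a cell through a side. Parametrize that side counterclockwise by $s\in[0,1]$, and on it set
$$f(z)=e^{-2\pi ijs}\,\frac{z_1-z}{|z_1-z|}.$$
The adjacent cell assigns the same values. The winding number of $f$ around a cell is the indicator that the cell contains $z_1$, minus its net outflow. It is therefore zero except at the cell of $\tau_N$.

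Extend $f$ into each cell by a fixed rule that depends only on the cell and its four currents.

- If no current crosses the cell, use $(z_1-z)/|z_1-z|$.
- Otherwise, if the winding number is zero, lift $f$ on the boundary to a $C$-Lipschitz real phase, extend the phase, and exponentiate.
- In the remaining cell, extend both coordinates and project onto the unit disc.

The resulting $f$ is $C$-Lipschitz and has modulus one outside the cell of $\tau_N$. In the cell centered at $(u',u)$, it depends only on the successor of $u$ and the predecessor of $u'$.

Let $a_u$ be the maximum of $\min\{1,(2-2|x-u|)_+\}$ over the two coordinates $x$ of $z$. Write $t=(t',t_3)$, omitting $t_3$ if $m=2$, and set
$$z=z_1+16Nt',\qquad v_\tau(t)=\Pi\big((f(z),-t_3)\big).$$
The Lipschitz bounds and properties 2–4 follow from the preceding paragraph.

It remains to check that the field is inward. If $\|t'\|>1/8$, then $f=-t'/\|t'\|$, so $\langle v_\tau(t),t\rangle\le0$. If $\|t'\|\le1/8$ and $\|t\|\ge1/2$, then
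$$\langle f,t'\rangle-t_3^2\le\tfrac18-\tfrac{15}{64}<0 .$$
This completes the proof of Lemma 3. ∎
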